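# On Detecting the Stationarity of Stochastic Gradient Descent in Near-Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, Stochastic Gradient Descent (SGD) first makes progress and then fluctuates in a stationary regime. Convergence diagnostics aim to detect this transition so that the step size can be decreased. We give a diagnostic that is provably neither early nor late on every smooth convex objective with well-conditioned gradient noise. With high probability, it returns a time at which SGD is stationary. Its expected cost is within polylogarithmic factors of the *true* duration of the transient phase on the instance at hand. It uses bounds on the noise and Hessian-vector products, and it assumes no strong convexity or growth rate. It covers discrete finite-sum noise at all step sizes below a polynomially small threshold. For smooth noise it covers all step sizes up to $1/L$, at an additional cost nearly linear in the dimension $d$. We also show that every valid test that only watches SGD trajectories loses a factor of order $d^{1/4}/\log d$.

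## 1. Introduction

Choosing the step size is one of the main practical difficulties of SGD. A popular recipe keeps it constant until the iterates saturate, then decreases it and starts again. The iterates form a Markov chain (Dieuleveut et al., 2020), and saturation corresponds to this chain reaching its stationary distribution. To automate the recipe, one has to detect that moment.

The question goes back to Pflug (1983), who monitored inner products of successive gradients. Related tests were proposed by Chee & Toulis (2018), Yaida (2019) and Lang et al. (2019). Pesme et al. (2020) showed that an oracle diagnostic yields optimal rates and that Pflug's test fails on quadratics. They proposed a distance-based test and left its analysis open. Sordello et al. (2019) split the run into threads and justify their test in two limiting regimes. Li & Xie (2024) couple two runs. For $\mu$-strongly convex objectives, they control the distance to stationarity by the expected contraction of the pair raised to the power $\mu/4L$.

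A satisfactory diagnostic needs two guarantees. It should not declare stationarity too soon, and it should not cost much more than the transient phase itself. We know of no published diagnostic for SGD with both. Worst-case mixing bounds, such as those of Altschuler & Talwar (2023), do not provide one: they involve unknown constants and can be arbitrarily loose on a given instance.

For general Markov chains the task is computationally hard (Bhatnagar et al., 2011), and estimating a mixing time from a trajectory can require visiting every state (Hsu et al., 2019). Lagged couplings give computable estimates (Biswas et al., 2019), whose quality depends on the coupling. The classical positive result is that of Propp & Wilson (1996) for monotone chains. We show that for SGD, convexity can play the role of monotonicity.

Our proofs use semigroup interpolation (Bakry et al., 2014) and a Harris-type argument (Hairer & Mattingly, 2011). They also build on the principle that weak concentration improves itself under non-negative curvature. Milman (2009) proved this for log-concave measures and Münch (2023) for finite reversible chains. Ollivier (2009) proved a version for chains with an attracting point. SGD is in general not reversible and its stationary law is not log-concave, so we prove the version we need.

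Our contributions are the following.

- We introduce a *branching diagnostic* and prove both guarantees for smooth noise (Theorem 9) and for arbitrary bounded non-degenerate noise (Theorem 10).
- We prove the dimension-free inequality behind it: the sensitivity of the *mean* iterate to its starting point controls the variance of *every* Lipschitz statistic (Proposition 8).
- We show that valid trajectory-based tests must lose a polynomial factor in the dimension (Proposition 7).
- We deduce a step-size schedule in which every restart is certified (Corollary 11).

Section 2 states the assumptions. Section 3 defines the stationarity time and relates it to saturation. Section 4 gives the lower bound, and Section 5 the diagnostic. Complete proofs are in the appendix.

## 2. Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ from a deterministic point $\theta_0$ with the recursion
$$\theta_{i}=\theta_{i-1}-\gamma f_{i}'(\theta_{i-1}),\qquad 0<\gamma\le 1/L .$$
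An *oracle call* returns a stochastic gradient $f_i'(\theta)$ and, if requested, one product $f_i''(\theta)v$. Such a product costs a constant number of gradient evaluations by automatic differentiation (Pearlmutter, 1994).

**Assumption 1 (Convexity and smoothness).** The functions $f_i$ are i.i.d., convex, twice continuously differentiable and $L$-smooth, with $\mathbb E f_i'=f'$. The set of minimizers of $f$ is non-empty and bounded.

This assumption holds throughout. We write $\theta^*$ for a minimizer, $\varepsilon_i(\theta)=f_i'(\theta)-f'(\theta)$ for the noise, and $\mathcal C(\theta)$ for its covariance. We use one or the other of the next two assumptions. Their constants are known, and $K\geq 1$ is an integer.

**Assumption 2 (Bounded non-degenerate noise).** For all $\theta$, we have $s^2I\preceq\mathcal C(\theta)\preceq Ks^2I$ and $\|\varepsilon_i(\theta)\|\le Gs$.

This allows discrete, anisotropic and state-dependent noise, as produced by sampling from a finite dataset.

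**Assumption 3 (Smooth noise).** We have $f_i'=h_i'+s\xi_i$, where $\xi_i\sim\mathcal N(0,I)$ is independent of $h_i$. For all $\theta$, the law of $\varepsilon_i(\theta)$ satisfies the Poincaré inequality $\operatorname{Var}g\le Ks^2\,\mathbb E\|\nabla g\|^2$.

Additive Gaussian noise qualifies, with $K$ any bound on the condition number of its covariance. So does $s\xi_i$ plus independent state-dependent noise of norm $O(s)$, with $K=O(1)$ (Bardet et al., 2018).

**Notation.** The letters $c,C$ denote positive absolute constants, which may change from line to line. The letter $\varphi$ always denotes a 1-Lipschitz function. We write $\mathrm{TV}$ for total variation distance and $W$ for 1-Wasserstein distance. Matrix norms are operator norms, except for the Frobenius norm $\|\cdot\|_F$. A law is *$(\ell,p)$-concentrated* if every $\varphi$ lies in some closed interval of length $\ell$ with probability at least $1-p$.

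## 3. Stationarity time and saturation

Under either noise assumption, SGD has a stationary law $\pi_\gamma$ with a finite first moment (Lemma 12). We fix one. For smooth noise, the duration of the transient phase is
$$\tau=\min\{t:\ \mathrm{TV}(\mathrm{Law}(\theta_t),\pi_\gamma)\le 1/4\}.$$

For discrete noise this distance may equal 1 forever, so we measure closeness relative to the stationary fluctuations. Let the *width* $w$ be the least $\ell$ for which $\pi_\gamma$ is $(\ell,1/4)$-concentrated. By Chebyshev's inequality, $w\le4(\mathbb E_{\pi_\gamma}\|\theta-\theta^*\|^2)^{1/2}$. For a Gaussian law, $w$ is of the order of the largest directional standard deviation. For $\zeta\in(0,1/10]$, set
$$\tau_\zeta=\min\{t:\ \text{some coupling of $\theta_t$ and $\theta\sim\pi_\gamma$ has }\ \mathbb P(\|\theta_t-\theta\|\le\zeta w)\ge 0.9\}.$$
Both properties persist at later times. For the second, this is because SGD steps are 1-Lipschitz maps.

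**Oracle diagnostic.** Our benchmark is an oracle that knows $\tau$, or $\tau_\zeta$, and runs SGD for exactly that long. These times depend on the actual objective, noise and starting point.

We treat both noise models through one class of chains.

**Definition 4 (Regular chain).** Let $X_k=\Phi_k(X_{k-1})$, where the $\Phi_k$ are i.i.d. $C^1$ maps. Let $P$ be the transition kernel. The chain is *$K$-regular* if the following hold for all $x$.

- **(R1)** $\|2\Phi_1'(x)-I\|\le1$.
- **(R2)** $\operatorname{Var}g(\Phi_1(x))\le K\,\mathbb E\|\nabla g(\Phi_1(x))\|^2$ for every Lipschitz $g\in C^1$.
- **(R3)** If $g$ is bounded measurable or Lipschitz, then $Pg\in C^1$ and $\|\nabla Pg(x)\|^2\le\operatorname{Var}g(\Phi_1(x))$.
- **(R4)** There is an invariant law $\pi$ with a finite first moment.

Under Assumption 3, $X_k=\theta_k/(\gamma s)$ is $K$-regular (Lemma 12). For a regular chain started at $x_0$, we write $\nu_t$ for the law of $X_t$ and define $\tau$ as above. We write $U_n(x)$ for the Jacobian of $x\mapsto\mathbb E[X_n\mid X_0=x]$.

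The distance-based test of Pesme et al. (2020) rests on the idea that SGD is stationary once it stops spreading diffusively. This is correct if spreading is measured by all Lipschitz statistics.

**Proposition 5 (Saturation implies stationarity).** Consider a regular chain. Let $S\ge1$ and $T\ge n+CS^2\log(2S)$. Assume that $W(\nu_n,\nu_{n+1})\le4S$, and that $\operatorname{Var}\varphi(X_t)\le S^2$ for all $\varphi$ and all $t\le T$. Then $\tau\le T$.

In the other direction, mixing from a single starting point forces exponential forgetting, even without strong convexity.

**Proposition 6 (Exponential forgetting).** Consider a $K$-regular chain.

1. If $\pi$ is $(\beta,0.26)$-concentrated with $\beta\ge1$, then $\operatorname{Var}_\pi\varphi\le CK^2\beta^2$ for all $\varphi$.
2. One can take $\beta=20\sqrt{K\tau}$ in item 1. Moreover $W(\nu_\tau,\pi)\le C\sqrt{K^3\tau}$, and for $n\ge K^3\tau$,
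$$\mathrm{TV}(\nu_n,\pi)+\tfrac1d\,\mathbb E_\pi\|U_n\|_F^2\le C e^{-cn/(K^3\tau)} .$$

## 4. Failure of trajectory-based tests

Proposition 5 involves all Lipschitz statistics. In high dimension, watching the iterates is not an efficient way to control them.

Call a diagnostic *passive* if it works as follows. It starts from $\theta^{(0)}=\theta_0$ and obtains $\theta^{(k)}$ by one fresh SGD step from $\theta^{(p(k))}$. The indices $p(k)<k$ are chosen independently of the samples. It sees all these points, and hence all the stochastic gradients. It may halt at any moment with an integer $\hat T$. Pflug's test, the distance-based test, the splitting test and comparisons of independent runs from $\theta_0$ are passive.

**Proposition 7.** Let $\gamma\le1$ and $\theta_0=0$, and let the noise be additive with law $\mathcal N(0,I)$. Suppose a passive diagnostic satisfies $\mathbb P(\text{it halts with }\hat T<\tau)\le1/4$ for every $f(\theta)=\frac12\theta^\top H\theta$ with $0\prec H\preceq I$. Then for $H=I$, with probability at least $1/2$, it uses more than $d^{1/4}/(40\gamma)$ steps. For this instance, $\tau\le C\log(2d)/\gamma$.

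*Sketch of proof.* We hide one almost flat direction. After $N$ steps it has produced a signal of energy $\gamma^2N^2$, while the other directions produce fluctuations of order $\sqrt d$. See Appendix C.

This result concerns the detection of stationarity. It does not rule out good optimization rates for passive tests.

## 5. A new branching statistic

### 5.1 The diagnostic

We track how a small perturbation of the iterate is forgotten. Fix integers $n\ge1$ and $m\ge2$. From $X_k$, make two independent runs of $n$ steps, with Jacobians $J$ and $J'$, and put $B_1=(J+J')/2$. The first run is the continuation of the main chain. Repeat from its endpoint to obtain $B_2,\dots,B_m$, and set
$$M_k=B_m\cdots B_1 .$$
For SGD, each Jacobian is a product of matrices $I-\gamma f_i''(\theta_{i-1})$. Computing $M_kv$ therefore takes $2mn$ oracle calls and $O(d)$ memory.

Averaging two branches makes $B_i$ contract as soon as the *expected* Jacobian $U_n$ does. By Proposition 6, this happens soon after the chain mixes. The next result shows that this weak form of contraction already controls all Lipschitz statistics.

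**Proposition 8.** For a $K$-regular chain, every $t$ and every $\varphi$,
$$\operatorname{Var}\varphi(X_t)\le 2K\sum_{k=n+1}^{t}\mathbb E\|M_k\|^2+2K^2m^2n .$$

*Sketch of proof.* Let $u_k$ be the gradient of $\mathbb E[\varphi(X_t)\mid X_k]$ with respect to $X_k$. The sequence $\mathbb E\|u_k\|^2$ is non-decreasing and at most 1, and its increments bound the fluctuations of $u_k$. So at most times, $u_{k+n}$ is nearly determined by $X_k$. Replacing $J$ by an independent copy then changes little, and $u_k\approx\mathbb E[M_k^\top u_{k+mn}\mid X_k]$. See Appendix D.

In the algorithm below, $C_0$ is a large enough absolute integer.

> **Algorithm 1: Branching diagnostic**
>
> **Input:** starting point $x_0$, constant $K$, confidence parameter $\delta\in(0,1/2]$.
>
> **For** $n=2,4,8,\dots$:
>
> 1. Set $m=\lceil C_0\log(Kdn/\delta)\rceil$, $\;T=C_0K^2m^3n$, $\;S=2Km\sqrt n$, $\;\eta=1/(2C_0Km)$ and $R=m/\eta$.
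> 2. Make $R$ fresh independent runs from $x_0$. In each, draw $k$ uniformly from $\{n+1,\dots,n+T\}$ and $v\sim\mathcal N(0,I)$. Record $\|X_{n+1}-X_n\|$ and $\|M_kv\|$.
> 3. **If** $\|M_kv\|\le\eta$ in all runs and $\|X_{n+1}-X_n\|\le S$ in at least half of them, **return** $\hat T=T$.

**Theorem 9 (Smooth noise).** Consider any $K$-regular chain, for instance rescaled SGD under Assumption 3 with any $\gamma\le1/L$. Let $\Lambda=\log(Kd\tau/\delta)$. Algorithm 1 halts almost surely, and:

1. $\mathbb P(\hat T\ge\tau)\ge1-\delta$;
2. $\mathbb E\hat T$ and the expected number of simulated steps are at most $CK^3\Lambda^6(K^3\tau+d)$.

For SGD with $\gamma\sup_\theta\operatorname{Tr}f''(\theta)\le1$, the term $d$ can be dropped.

### 5.2 Arbitrary bounded noise

Under Assumption 2, SGD need not be regular. We therefore let the diagnostic simulate a slightly perturbed copy. Fix $\zeta\in(0,1/10]$ and a small enough absolute constant $c_0$. Set
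$$\zeta_0=\frac{c_0\zeta}{K},\qquad a=\frac{G^2\sqrt d}{\zeta_0^2},\qquad b=\Big\lceil \frac{G^4d^2}{\zeta_0^6}\Big\rceil .$$
One step of the *block chain* consists of $b$ SGD steps followed by the addition of $\mathcal N(0,(\gamma sa)^2I)$. Lengths are measured in units of $\gamma s\sqrt b/2$.

**Theorem 10 (Bounded noise).** Under Assumption 2, let $\gamma L\le b^{-3/2}$. Apply Algorithm 1 to the block chain with constant $8K$, and let $\hat T$ be its output multiplied by $\lceil CK^3\rceil b$. Let $\tau_\zeta$ and $\tau_{1/10}$ be the stationarity times of the *original, unperturbed* SGD, and let $\Lambda=\log(Kd\tau_{1/10}/\delta)$. Then:

1. $\mathbb P(\hat T\ge\tau_\zeta)\ge1-\delta$;
2. $\mathbb E\hat T$ and the expected number of oracle calls are at most $CK^9\Lambda^6\,\tau_{1/10}$.

Three comments apply to these results.

- Since $\tau_{1/10}\le\tau_\zeta$, the diagnostic matches the oracle on each instance, up to logarithmic factors and a power of the noise condition number $K$.
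- The step-size threshold depends only on $L,d,G,K$ and $\zeta$. It does not depend on the conditioning of $f$, on its higher derivatives or on $\theta_0$. In particular, $f$ need not be nearly quadratic at the scale of $\pi_\gamma$.
- Take the instance of Proposition 7 with $\gamma=1/d$. Algorithm 1 uses $\tilde O(d)$ calls, whereas every valid passive test needs $\Omega(d^{5/4})$.

### 5.3 Application to step sizes

We now insert the diagnostic into the restart scheme. Stage $j\ge1$ uses $\gamma_j=2^{-j}/L$ and $\delta_j=\delta/(10j^2)$. It runs Algorithm 1 from the current point $\vartheta_{j-1}$ and obtains $\hat T_j$. It then makes $\lceil CK^3\hat T_j\log(1/\delta_j)\rceil$ fresh SGD steps from $\vartheta_{j-1}$ to reach $\vartheta_j$. Let $\tau^{(j)}$ be the stationarity time of this stage.

**Corollary 11.** Under Assumption 3, with probability at least $1-\delta$, the following hold for all $j$:

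- $f(\vartheta_j)-f(\theta^*)\le\gamma_jKs^2d/\delta_j$;
- stage $j$ uses at most $\tilde O(\tau^{(j)}+d)/\delta_j$ calls, where $\tilde O$ hides logarithms and powers of $K$.

Suppose in addition that $f(\theta)-f(\theta^*)\ge\mu\|\theta-\theta^*\|^\rho$ when $\|\theta-\theta^*\|\le1$, for unknown $\mu>0$ and $\rho\ge2$. Then, on the same event, accuracy $\epsilon$ is reached within $\epsilon^{-(2-2/\rho)}\operatorname{polylog}(1/\epsilon)$ calls, up to a factor independent of $\epsilon$.

These exponents are known to be attainable (Juditsky & Nesterov, 2014), and they are those of the oracle diagnostics of Pesme et al. (2020). Here they follow from restarting at certified stationarity.

## Conclusion

For smooth convex objectives with well-conditioned noise, and in the step-size ranges above, detecting the stationarity of SGD costs only polylogarithmic factors more than reaching it. Watching trajectories cannot achieve this in high dimension, but tracking an averaged perturbation can.

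Our constants are large, and we make no claim about practical performance. Three questions remain open: whether the polynomial dependence on $K$ is necessary, whether Theorem 10 extends to all $\gamma\le1/L$, and what can be said without convexity.

## Organization of the Appendix

1. Appendix A collects basic properties of regular chains.
2. Appendix B proves Propositions 5 and 6.
3. Appendix C proves Proposition 7.
4. Appendix D proves Proposition 8, Theorem 9 and Corollary 11.
5. Appendix E proves Theorem 10.

## A. Basic properties of regular chains

Condition (R1) says that the Jacobian $A=\Phi_1'(x)$ satisfies
$$\|Au\|^2+\|u-Au\|^2\le\|u\|^2\qquad\text{for all }u. \tag{1}$$
It is preserved by transposing and by averaging, and it implies $\|A\|\le1$.

**Lemma 12.** Under Assumption 2 or 3, SGD has an invariant law with a finite first moment and $\pi_\gamma(f)-f(\theta^*)\le\gamma Ks^2d$. The block chain satisfies (R4). Under Assumption 3, the chain $\theta_k/(\gamma s)$ is $K$-regular.

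*Proof.* Both assumptions give $\mathbb E\|\varepsilon_1(\theta)\|^2\le Ks^2d$. By co-coercivity and convexity, one step from $\theta$ satisfies
$$\mathbb E\|\theta_1-\theta^*\|^2\le\|\theta-\theta^*\|^2-\gamma\,(f(\theta)-f(\theta^*))+\gamma^2Ks^2d .$$
Summing shows that the time-averaged laws have mean excess risk at most $\gamma Ks^2d+o(1)$. A convex function with a non-empty bounded set of minimizers grows at least linearly, so these laws are tight. The kernel is Feller, so any limit point is invariant. It inherits the risk bound, and hence has a finite first moment.

For the block chain, the first step of a block supplies the negative term above. The other steps and the perturbation add only a constant. The same argument gives (R4).

Under Assumption 3, (R1) holds because $0\preceq I-\gamma f_i''\preceq I$, and (R2) is the assumed Poincaré inequality. For (R3), write $\Phi_1(x)=\Psi(x)-\xi$ and $\bar g(y)=\mathbb Eg(y-\xi)$. Then $\nabla\bar g(y)=-\mathbb E[\xi\,g(y-\xi)]$, and Bessel's inequality gives $\|\nabla\bar g(y)\|^2\le\operatorname{Var}g(y-\xi)$. Now use $\nabla Pg=\mathbb E[\Psi'^\top\nabla\bar g(\Psi)]$, the bound $\|\Psi'\|\le1$ and the law of total variance. ∎

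**Lemma 13.** A $K$-regular chain has the following properties.

- **(a)** For Lipschitz $g\in C^1$, $\nabla P^ng(x)=\mathbb E_x[J^\top\nabla g(X_n)]$, where $J$ is the $n$-step Jacobian. The kernel $P$ does not increase Lipschitz constants or $W$.
- **(b)** $n\|\nabla P^ng(x)\|^2\le\operatorname{Var}_xg(X_n)\le Kn\,\mathbb E_x\|\nabla g(X_n)\|^2$, for $g$ as in (R3) and (R2) respectively. In particular, $\operatorname{Var}_x\varphi(X_n)\le Kn$.
- **(c)** $\mathrm{TV}(\delta_xP^n,\delta_yP^n)\le\|x-y\|/(2\sqrt n)$. In particular, $\pi$ is unique and $\nu_n\to\pi$ in total variation.
- **(d)** If $\lambda^2Kn\le1$, then $P^n(e^{\lambda\varphi})\le\exp(\lambda P^n\varphi+\lambda^2Kn)$.

*Proof.* Item (a) is the chain rule. For (b), decompose
$$\operatorname{Var}_xg(X_n)=\sum_{k=1}^n\mathbb E\operatorname{Var}\big(P^{n-k}g(X_k)\mid X_{k-1}\big). \tag{2}$$
By (R2) and (a), each term is at most $K\mathbb E\|\nabla P^{n-k}g(X_k)\|^2\le K\mathbb E\|\nabla g(X_n)\|^2$. By (R3) and (a), each term is at least $\mathbb E\|\nabla P^{n-k+1}g(X_{k-1})\|^2\ge\|\nabla P^ng(x)\|^2$. Non-smooth $\varphi$ are handled by mollification.

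For (c), apply the lower bound in (b) to functions with values in $[0,1]$, whose variance is at most $1/4$.

For (d), we use the following bound of Aida & Stroock (1994). Under a law with Poincaré constant $V$, if $\varphi$ is centered and $\lambda^2V<4$, then
$$\mathbb Ee^{\lambda\varphi}\le\prod_{j\ge0}\big(1-\lambda^2V/4^{j+1}\big)^{-2^j}.$$
When $\lambda^2V\le1$, the product is at most $e^{\lambda^2V}$. By (b), we may take $V=Kn$. ∎

The next lemma says that a law far from a concentrated one must move toward it.

**Lemma 14.** Let $\nu,\nu'$ have finite first moments, and let $(X,Y)$ be an optimal coupling for $W(\nu,\nu')$. Assume that $\nu P^N$ is $(\ell,p)$-concentrated. Let $r\ge\ell$ and $q=\mathbb P(\|X-Y\|\ge r)$. Then
$$W(\nu P^N,\nu'P^N)\le W(\nu,\nu')-(r-\ell)\Big(q-2p-\frac r{2\sqrt N}\Big),$$
$$\mathrm{TV}(\nu P^N,\nu'P^N)\le q+\frac r{2\sqrt N}.$$

*Proof.* The second bound follows from Lemma 13(c). For the first, fix $\varphi$ and an interval $I$ of length $\ell$ with $\nu P^N(\varphi\in I)\ge1-p$. Let $Y'$ be the point of the segment $[X,Y]$ at distance $\min(r,\|X-Y\|)$ from $X$. Run $N$ steps from $X$, $Y'$ and $Y$ with the same fresh maps. Then
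$$\varphi(Y_N)-\varphi(Y_N')\le\|Y-Y'\|,\qquad\varphi(Y_N')-\varphi(X_N)\le\|Y'-X\| .$$
By Lemma 13(c), $\mathbb P(\varphi(Y_N')\notin I)\le p+r/(2\sqrt N)$. So with probability at least $q-2p-r/(2\sqrt N)$, we have $\|Y'-X\|=r$ while both $\varphi(Y_N')$ and $\varphi(X_N)$ lie in $I$. On this event, the second inequality improves by $r-\ell$. Add the two inequalities, take expectations, and take the supremum over $\varphi$. ∎

## B. Saturation and exponential forgetting

### B.1 Proof of Proposition 5

For $t,t'\le T$, we first claim that
$$\mathrm{TV}(\nu_t,\nu_{t'})<1/2\quad\Longrightarrow\quad W(\nu_t,\nu_{t'})\le4S. \tag{3}$$
Under each law, $\varphi$ is within $2S$ of its mean with probability at least $3/4$. If the means differed by more than $4S$, the two intervals would be disjoint, and the total variation distance would be at least $1/2$. This proves (3).

**Doubling the lag.** Let $N$ be the smallest power of two with $N\ge10^6S^2$. Let $t_j=n+j\lceil65S^2\rceil$. All times used below are at most $T$. We show by induction that
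$$W(\nu_{t_j},\nu_{t_j+2^j})\le4S\qquad\text{whenever }2^j\le N .$$
The case $j=0$ is assumed. Given the claim for $j$, Lemma 13(a) and the triangle inequality give $W(\nu_{t_j},\nu_{t_j+2^{j+1}})\le8S$. After $\lceil65S^2\rceil$ further steps, the total variation distance is below $1/2$ by Lemma 13(c). Now (3) gives the claim for $j+1$.

**Conclusion.** We have found $t$ with $t+N\le T$ and $W(\nu_t,\nu_{t+N})\le4S$. Hence $W(\nu_{t+N},\pi)\ge W(\nu_t,\pi)-4S$. By Chebyshev's inequality, $\nu_{t+N}$ is $(20S,0.01)$-concentrated.

Apply Lemma 14 to $(\nu_t,\pi)$ with $r=100S$, so that $r/(2\sqrt N)\le0.05$. Its first bound gives $80S(q-0.07)\le4S$, so $q\le0.12$. Its second bound gives $\mathrm{TV}(\nu_{t+N},\pi)\le0.17$. ∎

### B.2 Proof of Proposition 6

Assume that $\pi$ is $(\beta,0.26)$-concentrated, with $\beta\ge1$. Set
$$N=\lceil10^4\beta^2\rceil,\qquad\lambda=\frac{\beta}{10KN},\qquad\alpha=\lambda^2KN=\frac{\lambda\beta}{10}\le10^{-6}.$$
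Thus $1/\lambda$ is of order $K\beta$. Let $\mathcal L$ be the set of 1-Lipschitz functions with $\pi(\varphi)=0$. For a finite positive measure $\sigma$, define
$$Z(\sigma)=\sup_{\varphi\in\mathcal L}\sigma(e^{\lambda\varphi}).$$
Taking $\varphi=0$ gives $\sigma(1)\le Z(\sigma)$. Since $|x|\le\cosh x$, we also have $\sigma(|\varphi|)\le Z(\sigma)/\lambda$ for $\varphi\in\mathcal L$.

**Lemma 15.** We have $Z(\pi)\le C$. Every signed measure $\sigma$ of total mass zero satisfies $Z(|\sigma P^n|)\le Ce^{-c\lambda^2n}Z(|\sigma|)$.

*Proof.* For each $\varphi\in\mathcal L$, choose an interval $I_\varphi=[y_\varphi-\beta,y_\varphi]$ with $\pi(\varphi\in I_\varphi)\ge0.74$. By (R4), $D=\sup_{\mathcal L}y_\varphi$ is finite. Put $\Gamma=100e^{\lambda(D+2\beta)}$.

**Step 1: a drift inequality.** We claim that every positive $\sigma$ satisfies
$$Z(\sigma P^N)\le\max\{e^{-\alpha}Z(\sigma),\ e^\alpha\Gamma\sigma(1)\}. \tag{4}$$
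By monotone convergence, we may assume that $\sigma$ has compact support. Let $\varphi\in\mathcal L$ and $g=P^N\varphi$, which also lies in $\mathcal L$. Lemma 13(d) gives $\sigma P^N(e^{\lambda\varphi})\le e^\alpha\sigma(e^{\lambda g})$. This suffices if $\sigma(e^{\lambda g})\le\Gamma\sigma(1)$.

Otherwise, the probability measure $\nu'=e^{\lambda g}\sigma/\sigma(e^{\lambda g})$ satisfies $\nu'(g\le y_g+2\beta)\le0.01$. Any coupling $(X,Y)$ of $(\pi,\nu')$ therefore has $\mathbb P(\|X-Y\|\ge2\beta)\ge0.73$. Lemma 14 with $\ell=\beta$ and $r=2\beta$ gives
$$\nu'(g)\le W(\pi,\nu'P^N)\le W(\pi,\nu')-\beta(0.73-0.52-0.01).$$
Choose $\psi\in\mathcal L$ with $\nu'(\psi)=W(\pi,\nu')$. Then $\nu'(\psi-g)\ge\beta/5$. By Jensen's inequality,
$$Z(\sigma)\ge\sigma(e^{\lambda\psi})=\sigma(e^{\lambda g})\,\nu'\big(e^{\lambda(\psi-g)}\big)\ge e^{2\alpha}\sigma(e^{\lambda g}).$$
This proves (4).

**Step 2: bounding $\Gamma$.** Iterate (4) from $\delta_{x_0}$. Convergence in total variation and truncation of $e^{\lambda\varphi}$ give $Z(\pi)\le e^\alpha\Gamma$.

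Let $\varphi\in\mathcal L$ have $y_\varphi\ge\beta$, and put $p=\pi(\varphi\notin I_\varphi)\le0.26$. Since $\pi(\varphi)=0$, Jensen's inequality gives
$$0.74\lambda(y_\varphi-\beta)\le\pi\big(-\lambda\varphi\,\mathbf 1_{\varphi\notin I_\varphi}\big)\le p\log\frac{Z(\pi)}p\le0.26\,(\lambda D+2\lambda\beta+\alpha+\log100)+1 .$$
Taking the supremum over $\varphi$ yields $\lambda D\le5$. Hence $\Gamma\le C$ and $Z(\pi)\le C$.

**Step 3: contraction.** Iterate (4), and use Lemma 13(d) for the last incomplete block. Since $\alpha/N\ge\lambda^2$, every positive $\sigma$ satisfies
$$Z(\sigma P^k)\le C\big(e^{-\lambda^2k}Z(\sigma)+\sigma(1)\big). \tag{5}$$
Now let $\sigma$ be signed with total mass zero. If $g$ takes values in $[0,1]$, then $P^kg$ is $1/(2\sqrt k)$-Lipschitz. Therefore $|\sigma P^k|(1)\le Z(|\sigma|)/(\lambda\sqrt k)$. Apply (5) first to $|\sigma|$ and then to $|\sigma P^k|$. This gives
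$$Z(|\sigma P^{2k}|)\le C\Big(e^{-\lambda^2k}+\frac1{\lambda\sqrt k}\Big)Z(|\sigma|).$$
The factor is at most $1/2$ when $k$ is a large enough constant multiple of $\lambda^{-2}$. Iterate, and use (5) for the remaining steps. ∎

Item 1 of Proposition 6 follows from $Z(\pi)\le C$.

For item 2, recall that $\operatorname{Var}\varphi(X_\tau)\le K\tau$. The interval of length $\beta=20\sqrt{K\tau}$ centered at $\nu_\tau(\varphi)$ thus contains $\varphi$ with $\nu_\tau$-probability at least $0.99$. Its $\pi$-probability is then at least $0.74$, so this $\beta$ is admissible.

For $\varphi\in\mathcal L$, we have $\pi(|\varphi|)\le C/\lambda$, so that interval contains a point of modulus at most $C/\lambda$. Hence $|\nu_\tau(\varphi)|\le C/\lambda$, which is the bound on $W(\nu_\tau,\pi)$. Lemma 13(d) now gives $Z(\nu_\tau)\le C$. Applying Lemma 15 to $\nu_\tau-\pi$ gives the total variation bound.

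Finally, let $\varphi\in\mathcal L$ and $g=P^j\varphi$. Apply Lemma 15 to $\sigma=(\operatorname{sign}g-\pi(\operatorname{sign}g))\,\pi$, which satisfies $Z(|\sigma|)\le C$. We get
$$\pi(|g|)=\sigma P^j(\varphi)\le C\lambda^{-1}e^{-c\lambda^2j}.$$
Since $g\in\mathcal L$, we also have $\pi(|g|^3)\le C\lambda^{-3}$. By Cauchy–Schwarz, $\pi(g^2)\le C\lambda^{-2}e^{-c\lambda^2j}$. Lemma 13(b) gives $(n-j)\,\mathbb E_\pi\|\nabla P^n\varphi\|^2\le\pi(g^2)$. Take $j=\lfloor n/2\rfloor$ and sum over the $d$ centered coordinate functions. ∎

## C. Lower bound for passive tests

We prove Proposition 7, working with $X=\theta/\gamma$ and conditioning on the indices $p(k)$.

For $H=I$, the laws $\nu_t$ and $\pi$ are centered Gaussians whose covariances differ by the factor $1-(1-\gamma)^{2t}$. Pinsker's inequality gives $\tau\le C\log(2d)/\gamma$.

For $v\in\{\pm d^{-1/2}\}^d$ and $\mu\in(0,1)$, let $H_v=I-(1-\mu)vv^\top$. At time $t$, the variance in direction $v$ is at most $t$, while the stationary variance diverges as $\mu\to0$. So the stationarity time for $H_v$, which does not depend on $v$, tends to infinity as $\mu\to0$.

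Let $N=\lfloor d^{1/4}/(40\gamma)\rfloor$. The first $N$ observations are equivalent to the vectors $z_k=X^{(k)}-(1-\gamma)X^{(p(k))}$. For $H=I$, these are i.i.d. standard Gaussians. Call their joint law $\mathbb P_0$. For $H_v$, call it $\mathbb P_v$. Under $\mathbb P_v$, given the past,
$$z_k\sim\mathcal N(c_kv,I),\qquad c_k=\gamma(1-\mu)\langle v,X^{(p(k))}\rangle .$$
Since $\mathbb E_v\langle v,X^{(k)}\rangle^2\le k$, we have $\mathbb E_v\sum_{k\le N}c_k^2\le\gamma^2N^2$.

Let $B=\sqrt d/100$. Define $\tilde{\mathbb P}_v$ by replacing $c_k$ with $\tilde c_k=c_k\mathbf 1\{\sum_{i\le k}c_i^2\le B\}$. Markov's inequality gives $\mathrm{TV}(\mathbb P_v,\tilde{\mathbb P}_v)\le\gamma^2N^2/B\le1/16$.

The likelihood ratio of $\tilde{\mathbb P}_v$ to $\mathbb P_0$ is $\mathsf L_v=\prod_k\exp(\tilde c_k\langle v,z_k\rangle-\tilde c_k^2/2)$. The product $\mathsf L_v\mathsf L_{v'}$ is the likelihood ratio for the drifts $\tilde c_kv+\tilde c_k'v'$, multiplied by $\exp(\langle v,v'\rangle\sum_k\tilde c_k\tilde c_k')$. Hence
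$$\mathbb E_0[\mathsf L_v\mathsf L_{v'}]\le e^{B|\langle v,v'\rangle|}.$$

Let $v,v'$ be independent and uniform. Then $Y=\sqrt d\,\langle v,v'\rangle$ is 1-sub-Gaussian with $\mathbb EY^2=1$. The $\chi^2$ divergence of the uniform mixture of the $\tilde{\mathbb P}_v$ from $\mathbb P_0$ is therefore at most
$$\mathbb Ee^{|Y|/100}-1\le\tfrac1{100}\big(\mathbb Ee^{|Y|/50}\big)^{1/2}\le0.02 .$$
So for every $\mu$, the uniform mixture of the $\mathbb P_v$ is within $1/16+\sqrt{0.02}/2<0.14$ of $\mathbb P_0$ in total variation.

Fix $T$, and choose $\mu$ so small that the stationarity time for $H_v$ exceeds $T$. The event that the diagnostic halts within $N$ steps with $\hat T\le T$ has probability at most $1/4$ under each $\mathbb P_v$. Its probability under $\mathbb P_0$ is thus at most $0.39$. Let $T\to\infty$. ∎

## D. Analysis of the branching statistic

### D.1 Proof of Proposition 8

By mollification, assume $\varphi\in C^1$. For $0\le k\le t$, set
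$$u_k=\nabla P^{t-k}\varphi(X_k),\qquad e_k=\mathbb E\|u_k\|^2\le1 .$$
By (2) and (R2),
$$\operatorname{Var}\varphi(X_t)\le K\sum_{k=1}^te_k. \tag{6}$$

**One-step fluctuations.** Let $A_k=\Phi_k'(X_{k-1})$. By Lemma 13(a), $u_{k-1}=\mathbb E[A_k^\top u_k\mid X_{k-1}]$. Hence
$$\mathbb E\|A_k^\top u_k-u_{k-1}\|^2=\mathbb E\|A_k^\top u_k\|^2-e_{k-1}.$$
Inequality (1) for $A_k^\top$ gives
$$\mathbb E\|u_k-A_k^\top u_k\|^2\le e_k-\mathbb E\|A_k^\top u_k\|^2 .$$
Together these yield $\mathbb E\|u_k-u_{k-1}\|^2\le2(e_k-e_{k-1})$.

**Fluctuations over $n$ steps.** For bounded $g$ and $k\ge n$, the law of total variance, Lemma 13(b) and (R3) give
$$\begin{aligned}\mathbb E\operatorname{Var}(g(X_k)\mid X_{k-n})&\le\mathbb E\operatorname{Var}(g(X_k)\mid X_{k-1})+K(n-1)\,\mathbb E\|\nabla Pg(X_{k-1})\|^2\\&\le Kn\,\mathbb E\operatorname{Var}(g(X_k)\mid X_{k-1}).\end{aligned}$$
Apply this to each coordinate of $\nabla P^{t-k}\varphi$ and sum. With $V_k=\mathbb E\|u_k-\mathbb E[u_k\mid X_{k-n}]\|^2$, we obtain $V_k\le2Kn(e_k-e_{k-1})$. Therefore
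$$\sum_{k=n}^tV_k\le2Kn. \tag{7}$$

**Inserting the second branch.** Consider the block starting at time $k\le t-n$, with $B=(J+J')/2$. Put $\bar u=\mathbb E[u_{k+n}\mid X_k]$. We have $\mathbb E[J^\top u_{k+n}\mid X_k]=u_k$. By conditional independence, $\mathbb E[J'^\top u_{k+n}\mid X_k]=\mathbb E[J^\top\bar u\mid X_k]$. Hence
$$u_k=\mathbb E[B^\top u_{k+n}\mid X_k]+r_k,\qquad r_k=\tfrac12\mathbb E[J^\top(u_{k+n}-\bar u)\mid X_k],$$
and $\mathbb E\|r_k\|^2\le V_{k+n}/4$.

Suppose $k+mn\le t$. Given its starting point, each block is independent of the earlier blocks and branches. We can therefore iterate the identity:
$$u_k=\mathbb E[M_k^\top u_{k+mn}\mid X_k]+\sum_{i=0}^{m-1}\mathbb E\big[(B_i\cdots B_1)^\top r_{k+in}\mid X_k\big].$$
Every $B_i$ has norm at most 1, and $\|u_{k+mn}\|\le1$. By Cauchy–Schwarz,
$$e_k\le2\,\mathbb E\|M_k\|^2+\frac m2\sum_{i=1}^mV_{k+in}.$$
Sum over $n<k\le t-mn$. By (7), the last terms contribute at most $Km^2n$. At most $(m+1)n\le m^2n$ indices remain, and each has $e_k\le1$. Inserting these bounds in (6) proves the proposition. ∎

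### D.2 Proof of Theorem 9

We call one pass through the loop of Algorithm 1 an *epoch*.

**The diagnostic is not early.** Fix an epoch with $T<\tau$. We claim that at least one of the following holds:
$$\text{(A)}\quad\frac1T\sum_{k=n+1}^{n+T}\mathbb E\|M_k\|^2>2\eta,\qquad\qquad\text{(B)}\quad W(\nu_n,\nu_{n+1})>4S .$$
If (A) fails, Proposition 8 gives $\operatorname{Var}\varphi(X_t)\le4K\eta T+2K^2m^2n=S^2$ for all $t\le T$. For large $C_0$, we have $\log(2S)\le m$, and so $T=C_0mS^2/4\ge n+CS^2\log(2S)$. If (B) also failed, Proposition 5 would give $\tau\le T$. This proves the claim.

Suppose (A) holds. For a fixed matrix $M$ with $0<\|M\|\le1$, projecting $v$ on a top singular direction gives $\mathbb P(\|Mv\|\le\eta)\le\eta/\|M\|$. Consequently,
$$\mathbb P(\|Mv\|>\eta)\ge\|M\|-\eta\ge\|M\|^2-\eta .$$
Each run thus has $\|M_kv\|>\eta$ with probability at least $\eta$. The epoch returns with probability at most $e^{-\eta R}=e^{-m}$.

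Suppose (B) holds. For some $\varphi$, the variable $\varphi(X_{n+1})-\varphi(X_n)$ has mean greater than $4S$. Its standard deviation is at most $2\sqrt{K(n+1)}\le S$. By Chebyshev's inequality, $\mathbb P(\|X_{n+1}-X_n\|\le S)\le1/9$. By Hoeffding's inequality, the epoch returns with probability at most $e^{-R/4}\le e^{-m}$.

Since $e^{-m}\le\delta/n$, summing over $n=2,4,\dots$ bounds the probability of an early output by $\delta$.

**Length of a stationary step.** By Proposition 6, $\pi$ has a finite second moment. Let $F(x)=\mathbb E\Phi_1(x)$. Averaging (R1) along a segment and using (1) gives
$$\|F(x)-F(y)\|^2+\|(x-F(x))-(y-F(y))\|^2\le\|x-y\|^2 .$$
Take $x,y$ independent with law $\pi$, and let $X_0\sim\pi$. For a vector, let $\operatorname{Var}$ denote the sum of the coordinate variances. Since $X_0-F(X_0)$ is centered and $X_1\sim\pi$,
$$\mathbb E\|X_0-F(X_0)\|^2\le\operatorname{Var}X_1-\operatorname{Var}F(X_0)=\mathbb E\|X_1-F(X_0)\|^2\le Kd .$$
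Hence $\mathbb E_\pi\|X_1-X_0\|^2\le2Kd$.

**The diagnostic is not late.** Consider an epoch with $n\ge\max(d,C_1K^3\tau m)$, where $C_1$ is a large absolute constant. Since $d\le e^m$, Proposition 6 and Markov's inequality give, for every $t\ge n$,
$$\mathrm{TV}(\nu_t,\pi)\le e^{-m},\qquad\mathbb P(\|U_n(X_t)\|>1/2)\le e^{-m}.$$
If a block starts at a point $x$ with $\|U_n(x)\|\le1/2$, then for every $v$,
$$\mathbb E\|Bv\|^2=\tfrac12\mathbb E\|Jv\|^2+\tfrac12\|U_n(x)v\|^2\le\tfrac58\|v\|^2 .$$
Let $\mathcal E$ be the event that all $m$ blocks start at such points. Successive conditioning gives $\mathbb E[\|M_kv\|^2\mathbf 1_{\mathcal E}]\le d(5/8)^m$. The probability that some run has $\|M_kv\|>\eta$ is therefore at most
$$R\Big(me^{-m}+\frac{d(5/8)^m}{\eta^2}\Big)\le10\,m^7e^{3m/C_0}(5/8)^m\le0.01 .$$
Here we used $C_0\le m$ and $K^3d\le e^{3m/C_0}$.

We also have $\mathbb P(\|X_{n+1}-X_n\|>S)\le e^{-m}+2Kd/S^2\le0.005$. By Markov's inequality, the test on step lengths fails with probability at most $0.01$. The epoch thus returns with probability at least $0.98$.

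The first such epoch has $n=n_*\le C(d+K^3\tau\Lambda)$. All later epochs also qualify, because $m$ at most doubles when $n$ doubles. An epoch simulates at most $CRT\le CK^3m^5n$ steps. Both expectations in item 2 are therefore at most
$$CK^3n_*\sum_{i\ge0}0.02^i\,2^i(\Lambda+i)^5\le CK^3\Lambda^5n_* .$$
In particular, the algorithm halts almost surely.

**Dropping the term $d$.** Suppose $\gamma\operatorname{Tr}f''\le1$ everywhere. Step $k$ lowers the trace of the accumulated Jacobian by at most $\gamma\operatorname{Tr}f_k''(\theta_{k-1})$. Hence $\operatorname{Tr}U_n\ge d-n$. For $n=\lfloor d/2\rfloor$, this gives $\|U_n\|_F^2\ge d/4$. Lemma 13(b) and Proposition 6 give $n\,\mathbb E_\pi\|U_n\|_F^2\le CdK^3\tau$. Thus $d\le CK^3\tau$. ∎

### D.3 Proof of Corollary 11

Condition on the history before stage $j$. By Theorem 9, $\hat T_j\ge\tau^{(j)}$ except with probability $\delta_j$. In that case, Proposition 6 shows that the law of $\vartheta_j$ is within $\delta_j$ of $\pi_{\gamma_j}$ in total variation.

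Apply Markov's inequality to the risk bound of Lemma 12 and to the cost bound of Theorem 9. The two claims for stage $j$ fail with total probability at most $4\delta_j$, and $\sum_j4\delta_j\le\delta$.

Under the growth condition, convexity gives $\|\theta-\theta^*\|\le(\Delta/\mu)^{1/\rho}+\Delta/\mu$ for all $\theta$, where $\Delta=f(\theta)-f(\theta^*)$. The risk bounds for $\vartheta_{j-1}$ and $\pi_{\gamma_j}$ then give $W(\delta_{\vartheta_{j-1}},\pi_{\gamma_j})=O(j^2\gamma_j^{1/\rho})$. By Lemma 13(c), $\tau^{(j)}=O(j^4\gamma_j^{2/\rho-2})$. The first $j$ stages thus cost $\gamma_j^{2/\rho-2}\operatorname{poly}(j)$ calls and reach accuracy $O(j^2\gamma_j)$. ∎

## E. Proof of Theorem 10

### E.1 The block chain is regular

**Lemma 16.** Under the assumptions of Theorem 10, the block chain is $8K$-regular.

*Proof.* We first measure lengths in units of $\gamma s$. The noise of one SGD step then has norm at most $G$ and covariance between $I$ and $KI$. Let $h=\gamma L$, and let $\Psi$ be the composition of $b$ SGD steps. One block maps $x$ to $Y+a\xi$, where $Y=\Psi(x)$. Put $\omega=G^2/a$. Since $G\ge1$, our parameters satisfy
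$$\omega\le\zeta_0^2,\qquad Gbh\le\omega,\qquad a^2d\le\zeta_0^2b,\qquad\omega/a\le2\zeta_0/\sqrt b .$$
Condition (R4) was proved in Lemma 12.

**Condition (R1).** Let $v_i=(I-H_i)v_{i-1}$ with $0\preceq H_i\preceq hI$. Then $\|v_i-v_{i-1}\|^2\le h(\|v_{i-1}\|^2-\|v_i\|^2)$. Hence $\|v_b-v_0\|^2\le bh(\|v_0\|^2-\|v_b\|^2)$. Since $bh\le1$, this gives (1). Telescoping also gives $\|\Psi'-I\|\le bh$.

**Removing one sample.** Let $Y_i$ be the endpoint obtained when step $i$ uses the exact gradient. Let $\varepsilon_i$ be the noise at step $i$. Given all the other samples, $Y_i$ is fixed and $\varepsilon_i$ is centered, with a covariance $\mathcal C_i$ between $I$ and $KI$.

After step $i$, the two paths differ by $-\varepsilon_i$. Later steps do not increase the norm of this difference, and each changes it by at most $hG$. Thus
$$\|Y-Y_i\|\le G,\qquad\|Y-Y_i+\varepsilon_i\|\le\omega .$$

Let $\bar g(y)=\mathbb Eg(y+a\xi)$. For $\|z\|\le1$, a Gaussian change of measure gives
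$$\bar g(y+az)=\mathbb E\big[g(y+a\xi)\,e^{\langle z,\xi\rangle-\|z\|^2/2}\big].$$
The same formula holds with $\nabla\bar g$ and $\nabla g$ in place of $\bar g$ and $g$. Differentiate in $z$ along unit vectors and apply Cauchy–Schwarz. On the ball of radius $G\le a$ around $Y$, we get
$$\|\nabla\bar g\|\le C\kappa,\qquad\|\nabla^2\bar g\|\le C\kappa/a .$$
Here $\kappa$ may be either of
$$\kappa_1=\mathbb E\big[\|\nabla g(Y+a\xi)\|^2\mid Y\big]^{1/2},\qquad\kappa_2=a^{-1}\,\mathbb E\big[g(Y+a\xi)^2\mid Y\big]^{1/2},$$
where the first choice requires $g$ to be Lipschitz and $C^1$. Taylor's formula then gives, with absolute implied constants,
$$\bar g(Y)-\bar g(Y_i)=-\langle\nabla\bar g(Y_i),\varepsilon_i\rangle+O(\kappa\omega),\qquad\nabla\bar g(Y_i)=\nabla\bar g(Y)+O(\kappa\omega). \tag{8}$$

**Condition (R2).** Take $\kappa=\kappa_1$, so that $\|\nabla\bar g(Y)\|\le\kappa_1$. By (8) and $\mathcal C_i\preceq KI$,
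$$\mathbb E(\bar g(Y)-\bar g(Y_i))^2\le K(1+C\omega)\,\mathbb E\kappa_1^2 .$$
The Gaussian Poincaré inequality and the Efron–Stein inequality give
$$\operatorname{Var}g(Y+a\xi)\le a^2\,\mathbb E\kappa_1^2+\sum_{i=1}^b\mathbb E(\bar g(Y)-\bar g(Y_i))^2\le2Kb\,\mathbb E\|\nabla g(Y+a\xi)\|^2 .$$

**Condition (R3).** Subtract a constant so that $\mathbb Eg(Y+a\xi)=0$, and let $V=\operatorname{Var}g(Y+a\xi)$. Take $\kappa=\kappa_2$, so that $\mathbb E\kappa^2=V/a^2$.

For a unit vector $e$, put $\chi_i=-\langle\mathcal C_i^{-1}e,\varepsilon_i\rangle$. These are martingale differences with $\mathbb E\chi_i^2\le1$, and $\mathbb E[\bar g(Y_i)\chi_i]=0$. By (8),
$$\mathbb E[\bar g(Y)\chi_i]=\mathbb E\langle\nabla\bar g(Y),e\rangle+O(\omega\sqrt V/a).$$
Cauchy–Schwarz gives $|\mathbb E[\bar g(Y)\sum_i\chi_i]|\le\sqrt{Vb}$. Summing over $i$, we obtain
$$\|\mathbb E\nabla\bar g(Y)\|\le\sqrt V\,(b^{-1/2}+C\omega/a).$$
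The function $Pg=\mathbb E\bar g(\Psi(\cdot))$ is $C^1$, with gradient $\mathbb E[\Psi'^\top\nabla\bar g(Y)]$. Since $\|\Psi'-I\|\le\omega$,
$$\|\nabla Pg(x)\|\le\sqrt V\,(b^{-1/2}+C\omega/a)\le2\sqrt{V/b}.$$
Dividing lengths by $\sqrt b/2$ gives (R3), and gives (R2) with constant $8K$. ∎

### E.2 Comparison with the original chain

We now use the units of the block chain. Let $P$ be its kernel, $\tilde\pi$ its invariant law and $\tilde\tau$ its stationarity time. Let $Q$ be the kernel of $b$ unperturbed SGD steps. Let $\pi$ be the rescaled law $\pi_\gamma$, with width $w$. The constants below do not depend on $c_0$, which is chosen last.

Run both chains with the same samples. SGD steps do not increase their distance, and each perturbation adds at most $4\zeta_0^2$ to its expected square. Hence, for every initial law $\nu$,
$$W(\nu Q^k,\nu P^k)\le2\zeta_0\sqrt k. \tag{9}$$

Let $\beta$ be the least number at least 1 for which $\tilde\pi$ is $(\beta,0.26)$-concentrated. For $n=\lfloor\sqrt b/2\rfloor$, we have $\|U_n-I\|\le nb\gamma L\le1/2$. Apply Lemma 13(b) and Proposition 6 to a coordinate function. This gives $n/4\le CK^2\beta^2$, so
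$$K^3d/c_0^3\le\sqrt b\le CK^2\beta^2. \tag{10}$$
In particular, $\beta>1$.

**A dichotomy.** By Proposition 6, there is $S=CK\beta$ with $S\le C\sqrt{K^3\tilde\tau}$ and $\operatorname{Var}_{\tilde\pi}\varphi\le S^2$ for all $\varphi$. Set
$$p=10^{-3},\qquad\ell=2S/p,\qquad r=2\ell,\qquad N=\lceil(r/p)^2\rceil .$$
Then $\tilde\pi$ is $(\ell,p)$-concentrated and $N\le CS^2$. For small $c_0$, we have $2\zeta_0\sqrt N\le\min(p\ell,\ p\zeta\beta/4)$.

Let $\nu$ have a finite first moment. Lemma 14 for $(\tilde\pi,\nu)$, together with (9), gives
$$W(\nu Q^N,\tilde\pi)\le W(\nu,\tilde\pi)-\ell(q-4p).$$
If $q\le5p$, the same lemma gives $\mathrm{TV}(\nu P^N,\tilde\pi)\le6p$. In that case we also apply Markov's inequality to (9). Hence one of the following holds:

- **(i)** $W(\nu Q^N,\tilde\pi)\le W(\nu,\tilde\pi)-2S$;
- **(ii)** $\nu Q^N$ and $\tilde\pi$ can be coupled within distance $\zeta\beta/4$ with probability at least $1-7p$.

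For $\nu=\pi$, case (i) is impossible by invariance. So $\pi$ and $\tilde\pi$ can be coupled as in (ii). It follows that $\tilde\pi$ is $(w+\zeta\beta/2,\,0.26)$-concentrated. Since $\beta>1$ is minimal, we get
$$\beta\le2w. \tag{11}$$

**The diagnostic is not early.** Let $\nu=\delta_{x_0}Q^{\tilde\tau}$. By (9) and Proposition 6, $W(\nu,\tilde\pi)\le C\sqrt{K^3\tilde\tau}$. Apply the dichotomy to $\nu,\nu Q^N,\nu Q^{2N},\dots$. Case (i) can occur at most $W(\nu,\tilde\pi)/(2S)$ times in a row. So case (ii) occurs within
$$\tilde\tau+N\Big(1+\frac{W(\nu,\tilde\pi)}{2S}\Big)\le CK^3\tilde\tau$$
blocks from the start.

At that time, glue this coupling with the coupling of $\tilde\pi$ and $\pi$. The SGD iterate is then within $\zeta\beta/2\le\zeta w$ of a sample from $\pi$, with probability at least $1-14p\ge0.9$. Hence $\tau_\zeta\le CK^3b\tilde\tau$. Item 1 now follows from Lemma 16 and Theorem 9.

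**The diagnostic is not late.** Let $k=\lceil\tau_{1/10}/b\rceil$. By (9) and the definition of $\tau_{1/10}$, the laws $\delta_{x_0}P^k$ and $\pi$ can be coupled within distance $\sqrt k+w/10$ with probability at least $0.9-p$. By Lemma 13(b), the first law is $(20\sqrt{8Kk},0.01)$-concentrated. Therefore
$$w\le20\sqrt{8Kk}+2\sqrt k+w/5,$$
and so $w\le C\sqrt{Kk}$.

Gluing again with the coupling of $\pi$ and $\tilde\pi$, the laws $\delta_{x_0}P^k$ and $\tilde\pi$ can be coupled within distance $C\sqrt{Kk}$ with probability at least $0.9-8p$. By Lemma 13(c), their total variation distance is at most $1/4$ after $CKk$ further steps. Thus $\tilde\tau\le CKk$.

Finally, (10), (11) and the bound on $w$ give $d\le Cc_0^3k$. For small $c_0$, this implies $k\ge2d\ge2$, and hence $bk\le2\tau_{1/10}$. Each step of the block chain costs $b$ oracle calls.

The proof of Theorem 9 bounds the expected number of block steps by $CK^3\Lambda^5n_*$, where now $n_*\le CK^4\Lambda k$. Since an epoch outputs $T=C_0(8K)^2m^3n$, the same summation bounds the expected output by $CK^2\Lambda^3n_*$. The expected number of oracle calls is therefore at most $CK^7\Lambda^6\tau_{1/10}$, and $\mathbb E\hat T\le CK^9\Lambda^4\tau_{1/10}$. ∎
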